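\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ed}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\Hil}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TO}{TO}

\title{A sharp computability threshold for thermal operations}
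\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well single-copy state transformations by thermal operations can be approximated, in the worst case, by any algorithm. Equivariant relative submajorization is a semidefinite relaxation that retains only Gibbs preservation and time-translation symmetry. It gives the optimal transition probability within a factor of $64/(9\pi^2)\approx0.72$, and we prove that no computable criterion achieves a better factor. For every $\epsilon>0$ it is undecidable whether a transition can be performed exactly or cannot be performed with fidelity above $64/(9\pi^2)+\epsilon$. This holds for full-rank states of identical noninteracting qubits at any fixed temperature, where the number of qubits is part of the input and heat baths are finite but arbitrarily large. More generally, if an auxiliary state with max-relative entropy at most $w$ from equilibrium may be consumed, the threshold is an explicit function $\kappa(w)=1-\frac14e^{-w}+O(e^{-2w})$ given by the Marchenko--Pastur law. The problem is solvable in polynomial time below the threshold (for a rational Boltzmann factor) and undecidable above it. Consequently, every recursively enumerable set of second laws allows transitions that are, up to $\epsilon$, as far from being realizable as the worst ones allowed by Gibbs preservation and symmetry alone.
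\end{abstract}

\section{Introduction}

For states that commute with the Hamiltonian, the power of thermal operations is described by linear programs. Deterministic transitions are governed by thermo-majorization \cite{janzing,horodecki}, and probabilistic or work-assisted ones by relative submajorization \cite{renes}. For states with coherence between energy levels, time-translation symmetry is an additional constraint \cite{lostaglio}. Channels that have this symmetry and preserve the Gibbs state are called thermal processes, and are described by semidefinite conditions \cite{cwiklinski,gour2018}. Bunth and Vrana \cite{bunthvrana} introduced the corresponding extension of relative submajorization. In the case of time translations, a pair $(\rho,\sigma)$ equivariantly relatively submajorizes $(\rho',\sigma')$, written $(\rho,\sigma)\succcurlyeq(\rho',\sigma')$, if some equivariant, completely positive and trace-nonincreasing map $T$ satisfies $T(\rho)\ge\rho'$ and $T(\sigma)\le\sigma'$. From this relation they derived a large family of second laws in terms of matrix geometric means, and these means have since been classified by Roy \cite{roy}.

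Thermal processes are more powerful than thermal operations. Ding, Ding and Hu \cite{ding} found a transition that the former can perform and the latter cannot approximate arbitrarily well, and Alexander \cite{alexander} showed that simulating a thermal process with very small error can require a large amount of work. The difference disappears from asymptotic conversion rates with vanishing error \cite{rates1,rates2}. For a single copy, one would like to find the missing second laws, or at least enough of them to reduce the gap. In this paper we show that no computable laws reduce the worst-case gap at all.

To state the result, call a thermal operation $w$-assisted if it may consume an auxiliary system in any state $\omega$ with $\omega\le e^w\tau$, where $\tau$ is the Gibbs state of that system. Let $\nu_c$ be the Marchenko--Pastur law with mean $1$ and variance $1/c$, and put
\begin{equation}\label{eq:kappa}
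\kappa(w)=\left(\int\sqrt{x}\ed\nu_{e^w}(x)\right)^2,\qquad w\ge0.
\end{equation}
Then $\kappa(0)=64/(9\pi^2)$ and $\kappa(w)=1-\frac14e^{-w}+O(e^{-2w})$. Fix $w\ge0$, $s\in(0,1)$ and the temperature. We are given two states $\rho,\rho'$ of an arbitrary number of identical noninteracting qubits, as matrices with rational entries, and are promised that one of the following holds:
\begin{enumerate}
\item a thermal operation takes $\rho$ exactly to $\rho'$, without assistance;
\item every $w$-assisted thermal operation $\Phi$ gives fidelity $F(\Phi(\rho),\rho')\le s$.
\end{enumerate}
Our main result is that \emph{for $s>\kappa(w)$ no algorithm can tell which one holds}. The bound is sharp: for $s<\kappa(w)$ the relation $(\rho,\tau)\succcurlyeq(\rho',\tau)$ separates the two cases, which gives a polynomial time algorithm when the Boltzmann factor is rational. Thus, in the worst case, a test of equivariant relative submajorization cannot be improved by any amount of computation. Taking $w$ large, we also see that free transitions cannot be distinguished from those that cost more than any prescribed amount of work. Throughout, heat baths are finite dimensional with no bound on the dimension.

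Some form of undecidability is to be expected. For a trivial Hamiltonian, thermal operations are factorizable maps with a finite dimensional ancilla (see \cite{lie}), and these are tied to Connes' embedding problem \cite{dykema,haagerupmusat} and hence to the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mipre}. This connection does not say at which accuracy undecidability begins. To find it, we follow the plan by which Bri\"et, Regev and Saket \cite{brs} proved tight NP-hardness for the noncommutative Grothendieck problem: the constraints of a smooth projection game are encoded in a linear subspace, which is combined with a dictatorship test. Smooth games with entangled players were shown to be undecidable by Culf, Mastel, Paddock and Spirig \cite{cmps}. Related inapproximability results for nonlocal games appear in \cite{tallervidick} and, conditionally on a conjecture, in \cite{mousavispirig}.

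Three further ingredients are needed here. The first is a trace norm inequality with the asymptotically sharp constant, valid for baths of every dimension and spectrum. The second is a decoding of operator-valued coefficients into an entangled strategy, with no a priori bound on their operator norms. The third is the use of time-translation symmetry to make a single state carry all the questions of the game. The matching positive result uses Gaussian matrices with operator coefficients, as in \cite{haagerupthorbjornsen}, and the rounding by polar decomposition of Bandeira, Kennedy and Singer \cite{bks}, in whose work the constant $64/(9\pi^2)$ also occurs. Thermal implementations of symmetric channels were obtained earlier by a different method in \cite{faist}.

Section~\ref{sec:preliminaries} fixes the definitions and recalls what we need about the Marchenko--Pastur law and projection games. Section~\ref{sec:main} contains the proofs: in Section~\ref{sec:realization} we approximate equivariant maps by thermal operations; in Section~\ref{sec:tracenorm} we prove the trace norm inequalities; in Section~\ref{sec:decoding} we apply them to games; in Section~\ref{sec:reduction} we construct the hard transitions. In Section~\ref{sec:applications} we deduce the threshold and its consequences for second laws, work costs and bath sizes.

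\section{Preliminaries}\label{sec:preliminaries}

A \emph{system} $A$ is a finite dimensional Hilbert space $\Hil_A$ with a positive definite state $\tau_A=e^{-\beta H_A}/\Tr e^{-\beta H_A}$, where $0<\beta<\infty$. Composite systems carry the product Gibbs state. A linear map $T$ from operators on $\Hil_A$ to operators on $\Hil_{A'}$ is \emph{equivariant} if $T(\tau_A^{it}X\tau_A^{-it})=\tau_{A'}^{it}T(X)\tau_{A'}^{-it}$ for all $X$ and all real $t$. We write $T\le\Phi$ if $\Phi-T$ is completely positive. The fidelity is $F(\rho,\rho')=(\Tr|\sqrt\rho\sqrt{\rho'}|)^2$. A matrix is \emph{rational} if its entries have rational real and imaginary parts.

\begin{definition}
A \emph{thermal operation} from $A$ to $A'$ is a channel
\begin{equation}
\Phi(X)=\Tr_{B'}U(X\otimes\tau_B)U^*,
\end{equation}
where $B,B'$ are systems and $U$ is a unitary with $U(\tau_A\otimes\tau_B)U^*=\tau_{A'}\otimes\tau_{B'}$ (see \cite{gour2022} for this form of the definition). The set of these channels is $\TO(A,A')$. For $w\ge0$, a \emph{$w$-assisted thermal operation} is a channel $X\mapsto\Phi(X\otimes\omega)$, where $\Phi\in\TO(AC,A')$ for some system $C$, and $\omega$ is a state with $\omega\le e^w\tau_C$.
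\end{definition}

The state $\omega$ may have coherence and need not be returned. The simplest example is the \emph{battery of size $w$}, a qubit with $\tau_C=\operatorname{diag}(e^{-w},1-e^{-w})$ and $\omega=\ketbra{0}{0}$; for $w=0$ we take the one-dimensional system. Thermal operations are equivariant and take $\tau_A$ to $\tau_{A'}$. Weighted direct sums of baths show that $\TO(A,A')$ is convex, so its closure $\overline{\TO}(A,A')$ is compact and convex.

For $c\ge1$ the Marchenko--Pastur law $\nu_c$ has density $\frac{c}{2\pi x}\sqrt{(x_+-x)(x-x_-)}$ on $[x_-,x_+]$, where $x_\pm=(1\pm c^{-1/2})^2$. We use two standard facts \cite{nicaspeicher,tulinoverdu}. The moments of $\nu_c$ are
\begin{equation}\label{eq:moments}
m_n=\sum_{\mathfrak{p}}c^{-e(\mathfrak{p})},
\end{equation}
where $\mathfrak{p}$ runs over the noncrossing pairings of $\{1,\dots,2n\}$ and $e(\mathfrak{p})$ counts the pairs whose smaller element is even. Secondly, for $s>0$ the function $g(s)=\int(s+x)^{-1}\ed\nu_c(x)$ satisfies $1/g=s+z$ with $z=(1+g/c)^{-1}$. With this $z$ we have
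\begin{equation}\label{eq:shannon}
\int\ln(1+x/s)\ed\nu_c(x)=\ln(1+z/s)+c(z-1-\ln z).
\end{equation}
Indeed, the right hand side is stationary in $z$, so both sides have derivative $g-1/s$, and both vanish as $s\to\infty$. Direct integration gives $\int\sqrt x\ed\nu_1=8/(3\pi)$, and expanding $\sqrt x$ around $1$ gives the asymptotics stated after \eqref{eq:kappa}. By H\"older's inequality $1/m_2\le(\int\sqrt x\ed\nu_c)^2\le1$, and $m_2=1+1/c$, so
\begin{equation}\label{eq:kappabound}
1-e^{-w}\le\kappa(w)\le1.
\end{equation}

A \emph{projection game} consists of disjoint finite question sets $\mathsf{X},\mathsf{Y}$, a rational probability distribution on $\mathsf{X}\times\mathsf{Y}$ whose marginals have full support, nonempty finite answer sets $L_q$ for $q\in\mathsf{X}\cup\mathsf{Y}$, and a map $\pi_{xy}:L_x\to L_y$ for each pair $(x,y)$ of positive probability. Its \emph{value} is the supremum of
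\begin{equation}
\E_{x,y}\sum_{l\in L_x}\bra{\psi}E_{x,l}\otimes F_{y,\pi_{xy}(l)}\ket{\psi}
\end{equation}
over finite dimensional bipartite unit vectors $\psi$ and POVMs $(E_{x,l})_l$, $(F_{y,j})_j$. A family $(b_{q,l})_{q,\,l\in L_q}$ in a vector space is \emph{consistent} if
\begin{equation}\label{eq:consistent}
b_{y,j}=\sum_{l:\,\pi_{xy}(l)=j}b_{x,l}
\end{equation}
for all pairs $(x,y)$ of positive probability and all $j\in L_y$. The game is \emph{satisfiable} if there is a consistent family of projective measurements $(P_{q,l})_l$ on a nonzero finite dimensional Hilbert space.

\begin{theorem}[\cite{mipre,dsv}]\label{thm:games}
From a Turing machine $\mathsf{M}$ and a rational $\zeta>0$ one can compute a projection game that is satisfiable if $\mathsf{M}$ halts on the empty input, and has value at most $\zeta$ otherwise.
\end{theorem}

This combines three known results; see also \cite[Sections 2.5 and 3.1]{tallervidick}. The game of \cite{mipre} has value at most $1/2$ if $\mathsf{M}$ does not halt. Otherwise it has a perfect strategy on a finite dimensional maximally entangled state, in which the players use the same projective measurements up to transposition, and measurements for questions asked together commute. Asking one player both questions and the other player one of them gives a projection game. It is satisfiable in the halting case, by taking products of commuting projections, and otherwise has value at most $\sqrt{3/4}$ \cite[Lemmas 2.6 and 2.7]{tallervidick}. (If some pair of questions has no accepted answers, then $\mathsf{M}$ does not halt and a fixed game can be used.) Finally, the $k$-fold parallel repetition of a projection game of value $v$ has value at most $(1-C(1-v)^{C'})^{k/2}$, with absolute constants $C,C'>0$ \cite{dsv}, and repetition preserves satisfiability.

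Let $\ell$ be the largest size of a fibre of any $\pi_{xy}$, and let $\gamma$ be the maximum of $\Pr[\pi_{xy}(l)=\pi_{xy}(l')\mid x]$ over all $x$ and distinct $l,l'\in L_x$. We call the game \emph{$\zeta$-smooth} if $\ell\gamma\le\zeta$. The next step is Khot's use of dummy coordinates \cite{khot}, which was applied to entangled games in \cite{cmps}.

\begin{corollary}\label{cor:smooth}
The game in Theorem~\ref{thm:games} can be chosen to be $\zeta$-smooth.
\end{corollary}
\begin{proof}
Take an integer $k\ge\ell/\zeta$. The first player receives independent questions $x_1,\dots,x_k$. The second player receives a uniformly random $i\in\{1,\dots,k\}$ and the same list, with $x_i$ replaced by a question $y_i$ drawn conditionally on $x_i$. The new projection applies $\pi_{x_iy_i}$ to the $i$th answer and leaves the others unchanged. This preserves $\ell$. Two distinct lists of answers have the same image only if they differ in position $i$ alone, so $\gamma\le1/k$. Fixing $i$ and the other questions turns a strategy for the new game into one for the old game, so the value does not increase. Satisfiability is preserved by taking tensor products.
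\end{proof}

\section{Thermal operations and equivariant maps}\label{sec:main}

\subsection{Realizing equivariant maps}\label{sec:realization}

We first show that it is enough to construct energy-conserving contractions instead of unitaries. The proof is a version of coherent state exchange \cite{ltw}.

\begin{lemma}\label{lem:dilation}
Let $V:\Hil_A\to\Hil_{A'}$ be a contraction with $V\tau_A=\tau_{A'}V$. Then $V(\cdot)V^*\le\Phi$ for some $\Phi\in\overline{\TO}(A,A')$.
\end{lemma}
\begin{proof}
Let $D_k=A^{\otimes k}\otimes{A'}^{\otimes(L-k)}$. Put $B=\bigoplus_{k=0}^{L-1}D_k$ and $B'=\bigoplus_{k=1}^{L}D_k$, giving each summand Gibbs weight $1/L$. Since $A\otimes D_k\cong A'\otimes D_{k+1}$, the Gibbs states of $AB$ and $A'B'$ are unitarily equivalent. Let $J:\Hil_B\to\Hil_{B'}$ be the identity on the common summands and zero on $D_0$. The contraction $V\otimes J$ intertwines the two Gibbs states. It is a square matrix on each eigenspace, so it is the average of two intertwining unitaries $U_\pm$. If $\Phi_\pm$ are the corresponding thermal operations, the parallelogram identity gives $(1-1/L)V(\cdot)V^*\le\frac12(\Phi_++\Phi_-)$. Let $L\to\infty$ and use compactness.
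\end{proof}

\begin{proposition}\label{prop:realization}
Let $w_0,w\ge0$, and let $T$ be an equivariant, completely positive and trace-nonincreasing map with $T(\tau_A)\le e^{w_0}\tau_{A'}$. Then $\kappa(w)T\le\Phi$ for some limit $\Phi$ of thermal operations assisted by the battery of size $w_0+w$.
\end{proposition}
\begin{proof}
Write $c=e^w$, $\sigma=\tau_A$ and $\sigma'=e^{w_0}\tau_{A'}$. We first enlarge both spaces by one dimension. Add an output level on which $\sigma'$ equals $2$, and send the missing trace $\Tr X-\Tr T(X)$ there. Now $\Delta=\sigma'-T(\sigma)$ is positive, nonzero and commutes with $\sigma'$. Add an input level on which $\sigma$ equals $\Tr\Delta$, map it to $\Delta/\Tr\Delta$, and map the off-diagonal blocks to zero. The result is a channel $\hat T$ with $\hat T(\sigma)=\sigma'$, equivariant for $\sigma^{it}$ and ${\sigma'}^{it}$, and $T$ is its compression to the original spaces. By equivariance, the Choi matrix of $\hat T$ commutes with $\sigma'\otimes(\sigma^{-1})^{\mathsf T}$. Hence there are Kraus operators $K_1,\dots,K_r$ and numbers $\mu_k>0$ with
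\begin{equation}\label{eq:kraus}
K_k\sigma=\mu_k\sigma'K_k,\qquad\sum_kK_k^*K_k=I,\qquad\sum_k\mu_kK_kK_k^*=I.
\end{equation}

Let $\Lambda=\{1,\dots,L\}^r$, let $D$ be large, and write $\mu^g=\prod_k\mu_k^{g_k}$ for $g\in\Lambda$. For each $g$, the system $B$ has a block of dimension $\lfloor D\mu^{-g}\rfloor$ on which $\tau_B=\mu^g/(D|\Lambda|)$, and $B'$ has a block of dimension $\lfloor cD\mu^{-g}\rfloor$ on which $\tau_{B'}=\mu^g/(cD|\Lambda|)$. Any remaining weight is put on one extra level. Let $G_k:\Hil_B\to\Hil_{B'}$ map block $g$ to block $g+e_k$ whenever both exist, and be zero otherwise. The entries of all these blocks are independent centred circular complex Gaussians, with variance the reciprocal of the dimension of the target block. Then $G_k\tau_B=(c/\mu_k)\tau_{B'}G_k$, so $Z=\sum_kK_k\otimes G_k$ satisfies
\begin{equation}\label{eq:intertwine}
Z(\sigma\otimes\tau_B)=c(\sigma'\otimes\tau_{B'})Z.
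\end{equation}
The partial isometry $U$ in the polar decomposition of $Z$ satisfies the same relation.

In the limits below, first $D\to\infty$ and then $L\to\infty$. Away from the boundary of $\Lambda$ we have $\E G_k^*G_k=I$ and $\E G_kG_k^*=(\mu_k/c+o(1))I$. In Wick's formula the crossing pairings are suppressed by $D^{-2}$, and the blocks within a fixed distance of the boundary have total Gibbs weight $O(1/L)$. Therefore
\begin{equation}
\E\Tr\tau_BG_{k_1}^*G_{k_2}\cdots G_{k_{2n-1}}^*G_{k_{2n}}\to\sum_{\mathfrak p}\prod_{\{i<j\}\in\mathfrak p}\delta_{k_ik_j}\prod_{\substack{\{i<j\}\in\mathfrak p\\ i\text{ even}}}\frac{\mu_{k_i}}{c},
\end{equation}
with $\mathfrak p$ noncrossing. Write $\mathcal{M}(Y)=\E\Tr_BY(I\otimes\tau_B)$. Removing adjacent pairs one at a time by \eqref{eq:kraus}, and comparing with \eqref{eq:moments}, we get
\begin{equation}\label{eq:wick}
\mathcal{M}((Z^*Z)^n)\to m_nI,\qquad\mathcal{M}((I\otimes G_k^*)Z(Z^*Z)^{n-1})\to m_nK_k.
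\end{equation}

The $G_k$ are orthogonal and have norm at most $1$ for the inner product $\langle G,G'\rangle=\E\Tr\tau_BG^*G'$ on random operators. The coefficients of $U$ in any orthonormal basis of that space are Kraus operators of the map on the right hand side below. Hence, with $K_k'=\mathcal{M}((I\otimes G_k^*)U)$,
\begin{equation}\label{eq:bessel}
\sum_kK_k'(\cdot){K_k'}^*\le\E\Tr_{B'}U(\cdot\otimes\tau_B)U^*.
\end{equation}
For a real polynomial $p$ let $h(x)=(1-\sqrt x\,p(x))^2$. Since $|U-Zp(Z^*Z)|^2\le h(Z^*Z)$, the Cauchy--Schwarz inequality gives, for every unit vector $\phi$,
\begin{equation}
\norm{K_k'\phi-\mathcal{M}((I\otimes G_k^*)Zp(Z^*Z))\phi}^2\le\bra{\phi}\mathcal{M}(h(Z^*Z))\ket{\phi}\to\int h\ed\nu_c.
\end{equation}
The limit follows from \eqref{eq:wick}, because $h$ is continuous of polynomial growth and $\nu_c$ has compact support. The subtracted vector tends to $(\int xp(x)\ed\nu_c)K_k\phi$, and this integral differs from $\sqrt{\kappa(w)}$ by at most $(\int h\ed\nu_c)^{1/2}$. As $\nu_c$ has no atom at $0$, we can make $\int h\ed\nu_c$ arbitrarily small. Thus $K_k'\to\sqrt{\kappa(w)}K_k$.

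Finally, let $V$ be the compression of $U$ to a map $\Hil_A\otimes\Hil_B\to\Hil_{A'}\otimes\Hil_{B'}$, and let $C$ be the battery of size $w_0+w$. By \eqref{eq:intertwine}, the contraction $V\otimes\bra{0}_C$ intertwines the Gibbs states of $ABC$ and $A'B'$. Lemma~\ref{lem:dilation} shows that $\Tr_{B'}V(\cdot\otimes\tau_B)V^*\le\Phi(\cdot\otimes\ketbra{0}{0})$ for some $\Phi\in\overline{\TO}(AC,A')$. The completely positive maps admitting such a bound form a compact convex set. We may therefore take the expectation, use \eqref{eq:bessel}, and pass to the limit.
\end{proof}

\subsection{Trace norm inequalities}\label{sec:tracenorm}

Fix an integer $d\ge1$ and $c=e^w\ge1$. The following structure will describe a heat bath together with an auxiliary state.

\begin{definition}\label{def:pair}
A \emph{weighted pair} consists of finite dimensional Hilbert spaces $\mathcal{E}=\bigoplus_\iota\mathcal{E}_\iota$ and $\mathcal{F}=\bigoplus_\iota\mathcal{F}_\iota$ and finitely many weights $t_\iota>0$ such that
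\begin{equation}
\sum_\iota t_\iota\dim\mathcal{E}_\iota=1,\qquad\sum_\iota t_\iota\dim\mathcal{F}_\iota=\frac cd.
\end{equation}
\end{definition}

All operators between $\mathcal{E}$, $\mathcal{F}$ and $\complexes^d\otimes\mathcal{F}$ are taken to be block diagonal in $\iota$. We put $\tr Y=\sum_\iota t_\iota\Tr Y_\iota$ and $\norm[p]{X}=(\tr|X|^p)^{1/p}$. This trace is cyclic, H\"older's inequality holds, and $\tr$ is a state on the operators on $\mathcal{E}$. Let $\mathcal{I}$ be the space of block diagonal operators $\mathcal{E}\to\complexes^d\otimes\mathcal{F}$. An element $X\in\mathcal{I}$ has $d$ \emph{rows} $X_a:\mathcal{E}\to\mathcal{F}$, and $d\times d$ matrices act on $\mathcal{I}$ from the left.

The next lemma bounds the trace norm of a matrix with independent, identically distributed rows by its Marchenko--Pastur value. A related comparison for isotropic vectors is due to Yaskov \cite{yaskov}. Here the rows are operators with arbitrary covariance, and we use an interpolation in the style of Guerra \cite{guerra}.

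\begin{lemma}\label{lem:rows}
Let $X$ be a random element of $\mathcal{I}$ that takes finitely many values and has independent, identically distributed rows. Then
\begin{equation}
\E\norm[1]{X}\le\left(\theta_d\,\kappa(w)\,\E\norm[2]{X}^2\right)^{1/2},\qquad\theta_d=1+\frac{2+\ln d}{d}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigma=\E X_1^*X_1$. By homogeneity we may assume $\theta_d\E\norm[2]{X}^2=d\theta_d\tr\Sigma=1$. Fix $s>0$ and take $z$ as in \eqref{eq:shannon}. For $0\le a\le d$ and $r\ge0$ put
\begin{equation}
A_{a,r}=sI+X_1^*X_1+\dots+X_a^*X_a+rz\Sigma,\qquad f(a,r)=\E\tr\ln A_{a,r}.
\end{equation}
We use $\det(I+YY^*)=\det(I+Y^*Y)$ on each block, the inequality $\ln(1+u)\le zu+z-1-\ln z$, and the independence of $X_{a+1}$ and $A_{a,r}$. They give
\begin{equation}\label{eq:step}
\begin{split}
f(a+1,r)-f(a,r)&=\E\tr\ln\left(I_{\mathcal F}+X_{a+1}A_{a,r}^{-1}X_{a+1}^*\right)\\
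&\le z\,\E\tr\Sigma A_{a,r}^{-1}+\frac cd(z-1-\ln z)\\
&=\partial_rf(a,r)+\frac cd(z-1-\ln z).
\end{split}
\end{equation}
The operator $A_{a,r}/r$ is nonincreasing in $r>0$, so $r\,\partial_rf(a,r)$ is nondecreasing. Integrating it against $\ed r/r$ yields $f(a,re^{1/r})-f(a,r)\ge\partial_rf(a,r)$. With \eqref{eq:step} this gives
\begin{equation}\label{eq:iterate}
f(a+1,r)\le f(a,re^{1/r})+\frac cd(z-1-\ln z).
\end{equation}
Define $r_0=1$ and $r_{j+1}=r_je^{1/r_j}$. Then $r_j+1\le r_{j+1}\le r_j+1+1/r_j$, so $r_j\ge j+1$ and $r_d\le d+2+\ln d=d\theta_d$. Jensen's inequality gives $f(0,r_d)\le\ln(s+z)$. Applying \eqref{eq:iterate} $d$ times, we obtain
\begin{equation}
f(d,0)\le f(d,r_0)\le\ln(s+z)+c(z-1-\ln z).
\end{equation}
By \eqref{eq:shannon}, this says that $\E\tr\ln(I+X^*X/s)\le\int\ln(1+x/s)\ed\nu_c(x)$. Now put $s=u^2$ and integrate, using $\sqrt x=\frac1\pi\int_0^\infty\ln(1+x/u^2)\ed u$.
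\end{proof}

From now on, $S_l$ denote independent uniformly random $d\times d$ signed permutation matrices. If $(P_l)_l$ is a projective measurement, then $\sum_lS_l\otimes P_l$ is always unitary. The next lemma shows that sums with small coefficients behave differently.

\begin{lemma}\label{lem:test}
For every finite family $b_l\in\mathcal{I}$ and every $\eta>0$,
\begin{equation}
\E\Big\|\sum_lS_lb_l\Big\|_1\le\Big(\theta_d\,\kappa(w)\sum_l\norm[2]{b_l}^2\Big)^{1/2}+\eta+\frac{d^{3/2}}{\eta^2}\sum_l\norm[3]{b_l}^3.
\end{equation}
\end{lemma}
\begin{proof}
We use Lindeberg's replacement method. Let $\tilde S_l$ be independent $d\times d$ matrices with independent rows, each a uniformly random standard basis vector with a random sign. In both ensembles the entries are real, centred and uncorrelated, with variance $1/d$. Also $\|S_l\|=1$ and $\|\tilde S_l\|\le\sqrt d$. Put $X=\sum_lS_lb_l$ and $\tilde X=\sum_l\tilde S_lb_l$. Lemma~\ref{lem:rows} applies to $\tilde X$, and $\E\|\tilde X\|_2^2=\sum_l\norm[2]{b_l}^2$.

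For $Y\in\mathcal{I}$ let $\hat Y=\left(\begin{smallmatrix}0&Y^*\\Y&0\end{smallmatrix}\right)$, and for $s>0$ let
\begin{equation}
\varphi_s(Y)=\tr\ln(I+Y^*Y/s)=\operatorname{Re}\tr\ln(I+i\hat Y/\sqrt s).
\end{equation}
The third derivative of $\varphi_s$ at $Y$ in the direction $W$ is $2\operatorname{Re}\tr\big(i\hat W(\sqrt s+i\hat Y)^{-1}\big)^3$. By H\"older's inequality its absolute value is at most $2s^{-3/2}\|\hat W\|_3^3=4s^{-3/2}\norm[3]{W}^3$. Replace $S_l$ by $\tilde S_l$ one index at a time. At each step the Taylor terms of order at most two have equal expectations, so
\begin{equation}\label{eq:lindeberg}
\E\varphi_s(X)-\E\varphi_s(\tilde X)\le\frac23s^{-3/2}(1+d^{3/2})\sum_l\norm[3]{b_l}^3.
\end{equation}
The quantity
\begin{equation}
\frac1\pi\int_0^\infty\varphi_{u^2+\eta^2}(Y)\ed u=\tr\left(\sqrt{Y^*Y+\eta^2I}-\eta I\right)
\end{equation}
lies between $\norm[1]{Y}-\eta$ and $\norm[1]{Y}$. Since $\int_0^\infty(u^2+\eta^2)^{-3/2}\ed u=\eta^{-2}$ and $\frac{2}{3\pi}(1+d^{3/2})\le d^{3/2}$, integrating \eqref{eq:lindeberg} proves the claim.
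\end{proof}

\subsection{Consistent families}\label{sec:decoding}

If the last term in Lemma~\ref{lem:test} is large for a consistent family (after a truncation), then the family yields a good strategy for the game. This gives the following bound.

\begin{proposition}\label{prop:soundness}
From a rational $\epsilon\in(0,1)$ one can compute $d$ and a rational $\zeta>0$ with the following property. Take any $\zeta$-smooth projection game of value at most $\zeta$, any $w\ge0$ and any weighted pair. Let $b_{q,l}\in\mathcal{I}$ be consistent, and put $\beta_q^2=\sum_l\norm[2]{b_{q,l}}^2$. If $\E_x\beta_x^2\le1$ and $\E_y\beta_y^2\le\epsilon^{-2}$, then
\begin{equation}\label{eq:soundness}
\E_x\E_S\Big\|\sum_{l\in L_x}S_lb_{x,l}\Big\|_1\le\sqrt{\kappa(w)}+4\epsilon.
\end{equation}
\end{proposition}
\begin{proof}
Choose $d$ with $\sqrt{\theta_d}\le1+\epsilon$, and put $R=(2d/\epsilon)^2$. We choose $\zeta$ at the end.

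We begin by truncating the coefficients with the spectral projections
\begin{equation}
P_x=1_{[0,R]}\Big(\sum_lb_{x,l}^*b_{x,l}\Big),\qquad Q_x=I_d\otimes1_{[0,R/d]}\Big(\Tr_{\complexes^d}\sum_lb_{x,l}b_{x,l}^*\Big).
\end{equation}
Let $a_{x,l}=Q_xb_{x,l}P_x$. Every positive operator $Y$ on $\complexes^d\otimes\mathcal{F}$ satisfies $Y\le d\,I_d\otimes\Tr_{\complexes^d}Y$, so
\begin{equation}\label{eq:bounded}
\sum_la_{x,l}^*a_{x,l}\le RI,\qquad\sum_la_{x,l}a_{x,l}^*\le RI,\qquad\E_x\sum_l\norm[2]{a_{x,l}}^2\le1.
\end{equation}
By Markov's inequality, $\tr(I-P_x)\le\beta_x^2/R$ and $\tr(I-Q_x)\le d^2\beta_x^2/R$. For $X=\sum_lS_lb_{x,l}$ we have $\E_S\norm[2]{X}^2=\beta_x^2$, and $Q_xXP_x=\sum_lS_la_{x,l}$ because $Q_x$ commutes with each $S_l$. Hence
\begin{equation}
\E_x\E_S\norm[1]{X-Q_xXP_x}\le\E_x\E_S\norm[2]{X}\big(\norm[2]{I-P_x}+\norm[2]{I-Q_x}\big)\le\frac{1+d}{\sqrt R}\le\epsilon.
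\end{equation}
Put $\delta=\E_x\sum_l\norm[4]{a_{x,l}}^4$. By \eqref{eq:bounded} and the Cauchy--Schwarz inequality, $\delta\le R$ and $\E_x\sum_l\norm[3]{a_{x,l}}^3\le\sqrt\delta$. Lemma~\ref{lem:test} with $\eta=\epsilon$ now bounds the left hand side of \eqref{eq:soundness} by
\begin{equation}\label{eq:delta}
\sqrt{\kappa(w)}+3\epsilon+d^{3/2}\epsilon^{-2}\sqrt\delta.
\end{equation}

To bound $\delta$, let $h_{x,l}=a_{x,l}a_{x,l}^*a_{x,l}$ and consider
\begin{equation}
J=\E_{x,y}\sum_l\tr h_{x,l}^*b_{y,\pi_{xy}(l)}=\E_{x,y}\sum_{\pi_{xy}(l)=\pi_{xy}(l')}\tr h_{x,l}^*a_{x,l'}.
\end{equation}
The second form follows from \eqref{eq:consistent} and $h_{x,l}=Q_xh_{x,l}P_x$. In it, the terms with $l=l'$ add up to $\delta$. Any other term has absolute value at most $\norm[4]{a_{x,l}}^2\|a_{x,l}^*a_{x,l'}\|_2$. Each $l$ is paired with at most $\ell$ indices $l'$, and given $x$, each pair $l\ne l'$ occurs with probability at most $\gamma$. Moreover,
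\begin{equation}\label{eq:overlap}
\sum_{l,l'}\norm[2]{a_{x,l}^*a_{x',l'}}^2=\tr\Big(\sum_la_{x,l}a_{x,l}^*\Big)\Big(\sum_{l'}a_{x',l'}a_{x',l'}^*\Big)\le R\beta_x^2
\end{equation}
for all $x,x'$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:Jlower}
|J-\delta|\le(\ell\delta)^{1/2}(\gamma R)^{1/2}\le R\sqrt\zeta.
\end{equation}

Next we use the first form of $J$. Let $g_{y,j}$ be the conditional expectation of $\sum_{\pi_{xy}(l)=j}h_{x,l}$ given $y$, so that $J=\E_y\sum_j\tr g_{y,j}^*b_{y,j}$. Draw $x$ and $x'$ independently given $y$, and write $l\sim l'$ if $\pi_{xy}(l)=\pi_{x'y}(l')$. Then
\begin{equation}
|J|^2\le\epsilon^{-2}\,\E_y\sum_j\norm[2]{g_{y,j}}^2=\epsilon^{-2}\,\E\sum_{l\sim l'}\tr h_{x,l}^*h_{x',l'}.
\end{equation}
With $a=a_{x,l}$ and $a'=a_{x',l'}$, the summand equals $\tr\big(a(a^*a'){a'}^*(a'a^*)\big)$. Its absolute value is at most $R\norm[2]{a^*a'}\norm[2]{a'a^*}$. Using the Cauchy--Schwarz inequality and \eqref{eq:overlap} again, we get
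\begin{equation}\label{eq:Jupper}
|J|^2\le\epsilon^{-2}R^{3/2}\Big(\E\sum_{l\sim l'}\tr a_{x,l}^*a_{x,l}a_{x',l'}^*a_{x',l'}\Big)^{1/2}.
\end{equation}
Let $E_{x,l}=a_{x,l}^*a_{x,l}/R$, and let $F_{y,j}$ be the conditional expectation of $\sum_{\pi_{x'y}(l')=j}E_{x',l'}$ given $y$. By \eqref{eq:bounded}, both families can be increased to POVMs. If $\psi$ is the canonical purification of the state $\bigoplus_\iota t_\iota I$ on $\mathcal{E}$, then $\tr EF=\bra{\psi}E\otimes F^{\mathsf T}\ket{\psi}$ for block diagonal $E,F$. So the expectation in \eqref{eq:Jupper} is at most $R^2$ times the value of the game. Combining this with \eqref{eq:Jlower},
\begin{equation}
\delta\le R\zeta^{1/2}+\epsilon^{-1}R^{5/4}\zeta^{1/4}.
\end{equation}
Since $d$ and $R$ depend only on $\epsilon$, we can compute $\zeta$ such that the last term of \eqref{eq:delta} is at most $\epsilon$.
\end{proof}

\subsection{Undecidable transitions}\label{sec:reduction}

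For a Boltzmann factor $\lambda\in(0,1)$, let $A_N$ be the system of $N$ qubits, each with Gibbs state $\operatorname{diag}(1,\lambda)/(1+\lambda)$. An \emph{instance} is a pair $(\rho,\rho')$ of positive definite rational states on $A_N$, for some $N$. All operations in this subsection map $A_N$ to itself.

\begin{theorem}\label{thm:main}
From a Turing machine $\mathsf{M}$ and a rational $\epsilon_0\in(0,1)$ one can compute a finite list of instances such that the following holds for every $\lambda\in(0,1)$.
\begin{enumerate}
\item If $\mathsf{M}$ halts, then for some $(\rho,\rho')$ in the list there is a thermal operation $\Phi$ with $\Phi(\rho)=\rho'$.
\item If $\mathsf{M}$ does not halt, then for every $(\rho,\rho')$ in the list, every $w\ge0$ and every $w$-assisted thermal operation $\Phi$,
\begin{equation}\label{eq:far}
F(\Phi(\rho),\rho')\le\kappa(w)+\epsilon_0,\qquad\tfrac12\Tr|\Phi(\rho)-\rho'|\ge1-\kappa(w)-\epsilon_0.
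\end{equation}
\end{enumerate}
\end{theorem}

We first describe the construction. Let $\epsilon=\epsilon_0/100$, take $d$ and $\zeta$ from Proposition~\ref{prop:soundness}, and take the game from Corollary~\ref{cor:smooth}. A random \emph{label} $(q,(S_l)_{l\in L_q})$ is drawn as follows. Draw a question pair $(x,y)$, set $q=x$ with probability $1-\epsilon^2$ and $q=y$ otherwise, and draw independent signed permutation matrices $S_l$. All probabilities are rational. Hence we can list the labels with repetitions, as $(q(i),(S_l(i))_l)$ for $i=1,\dots,n$, so that a uniformly random $i$ gives this distribution and every label occurs at least $\epsilon^{-3}$ times.

Let $N=2^n+d$. For each $i$ choose $d$ computational basis vectors of Hamming weight $2^i$. We identify the span of all these vectors with $\complexes^n\otimes\complexes^d$. What matters is that the differences $2^i-2^j$ with $i\ne j$ are pairwise distinct. Put
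\begin{equation}
\rho_0=\frac1{nd}\sum_{i,j=1}^n\ketbra{i}{j}\otimes I_d.
\end{equation}
Let $\Pi=\sum_{i,j}\ketbra{i}{j}\otimes\Pi_{ij}$ be the orthogonal projection onto the space of vectors
\begin{equation}\label{eq:subspace}
\sum_{i=1}^n\ket{i}\otimes\sum_{l\in L_{q(i)}}S_l(i)f_{q(i),l},\qquad f_{q,l}\in\complexes^d\text{ consistent}.
\end{equation}
This projection is rational and computable. The vectors \eqref{eq:subspace} have equal components at indices with the same label, so $\Pi_{ii}\le\epsilon^3I_d$.

Call a thermal operation \emph{diagonal} if its bath has a trivial Hamiltonian, and its unitary is $\sum_i\ketbra{i}{i}\otimes U_i$ on $\complexes^n\otimes\complexes^d\otimes\Hil_B$ and the identity on the complement. These channels are unital, and they are thermal operations for every $\lambda$.

\begin{lemma}\label{lem:yes}
If $\mathsf{M}$ halts, then $\Tr\Pi\Phi(\rho_0)=1$ for some diagonal thermal operation $\Phi$.
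\end{lemma}
\begin{proof}
Let $(P_{q,l})_l$ be consistent projective measurements on $\Hil_B$, and take the unitaries $U_i=\sum_lS_l(i)\otimes P_{q(i),l}$. The support of the output is spanned by the vectors \eqref{eq:subspace} with $f_{q,l}=\bra{v}P_{q,l}\ket{u}\,e$, where $u,v\in\Hil_B$ and $e\in\complexes^d$. These families are consistent.
\end{proof}

\begin{lemma}\label{lem:no}
If $\mathsf{M}$ does not halt, then $(\Tr\Pi\Phi(\rho_0))^{1/2}\le\sqrt{\kappa(w)}+6\epsilon$ for every $w\ge0$ and every $w$-assisted thermal operation $\Phi$.
\end{lemma}
\begin{proof}
By \eqref{eq:kappabound} we may assume that $c=e^w\le1/\epsilon$. Write $\Phi(X)=\Tr_{B'}U(X\otimes\omega\otimes\tau_B)U^*$, and consider the states
\begin{equation}
\Omega=\frac{I_d}{d}\otimes\omega\otimes\tau_B,\qquad\Gamma=\frac{I_d}{d}\otimes\tau_C\otimes\tau_B,\qquad\Gamma'=\frac{I_d}{d}\otimes\tau_{B'}.
\end{equation}
Then $\Omega\le c\Gamma$. The blocks $V_{ij}=\bra{i}U\ket{j}$ map $\complexes^d\otimes\Hil_C\otimes\Hil_B$ to $\complexes^d\otimes\Hil_{B'}$ and satisfy
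\begin{equation}\label{eq:blocks}
\sum_iV_{ij}^*V_{ij}\le I,\qquad V_{ij}\Gamma=\lambda^{2^i-2^j}\,\Gamma'V_{ij}.
\end{equation}
Put $W_0=n^{-1/2}\sum_i\ket{i}\otimes V_{ii}$ and $W_1=n^{-1/2}\sum_{i\ne j}\ket{i}\otimes V_{ij}$. Then $\Tr\Pi\Phi(\rho_0)=\Tr\Omega(W_0+W_1)^*\Pi(W_0+W_1)$, so the triangle inequality gives
\begin{equation}\label{eq:split}
(\Tr\Pi\Phi(\rho_0))^{1/2}\le\alpha_0+\alpha_1,\qquad\alpha_k=(\Tr\Omega W_k^*\Pi W_k)^{1/2}.
\end{equation}

The term $\alpha_1$ is controlled by symmetry. Each $\Pi_{ii'}$ commutes with $\Gamma'$. By \eqref{eq:blocks}, conjugation by $\Gamma$ multiplies $V_{ij}^*\Pi_{ii'}V_{i'j'}$ by $\lambda^{(2^i-2^j)-(2^{i'}-2^{j'})}$. If $i\ne j$ and $i'\ne j'$, its trace against $\Gamma$ therefore vanishes unless $(i,j)=(i',j')$. It follows that
\begin{equation}\label{eq:alpha1}
\alpha_1^2\le c\Tr\Gamma W_1^*\Pi W_1=\frac cn\sum_{i\ne j}\Tr\Gamma V_{ij}^*\Pi_{ii}V_{ij}\le c\epsilon^3\le\epsilon^2.
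\end{equation}

To bound $\alpha_0$ we build a weighted pair. For $s$ in the union of the spectra of $\Gamma$ and $\Gamma'$, denote the two eigenspaces by $\mathcal{K}_s$ and $\complexes^d\otimes\mathcal{F}_s$. Each $V_{ii}$ maps the former into the latter. Thus $W_0^*\Pi W_0$ commutes with $\Gamma$, and $\alpha_0$ depends only on the compressions $\Omega_s$ of $\Omega$ to the spaces $\mathcal{K}_s$. Since $0\le\Omega_s\le csI$, we can write
\begin{equation}
\Omega_s=\int_0^{cs}1_{(u,\infty)}(\Omega_s)\ed u=\sum_kt_{s,k}P_{s,k},\qquad\sum_kt_{s,k}=cs,
\end{equation}
with finitely many projections $P_{s,k}$ (possibly zero) and $t_{s,k}>0$. For $\iota=(s,k)$ let $\mathcal{E}_\iota$ be the range of $P_{s,k}$ and let $\mathcal{F}_\iota=\mathcal{F}_s$. The conditions of Definition~\ref{def:pair} follow from $\Tr\Omega=\Tr\Gamma'=1$. The restrictions of $V_{ii}$ to the spaces $\mathcal{E}_\iota$ form a contraction $V_i\in\mathcal{I}$. Put $X_i=\sum_j\Pi_{ij}V_j$. As $\Pi$ is a projection,
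\begin{equation}\label{eq:alpha0}
\alpha_0^2=\frac1n\sum_i\norm[2]{X_i}^2=\frac1n\sum_i\tr V_i^*X_i\le\frac1n\sum_i\norm[1]{X_i}.
\end{equation}
Applying \eqref{eq:subspace} to each matrix element between $\mathcal{E}_\iota$ and $\mathcal{F}_\iota$, we find a consistent family $b_{q,l}\in\mathcal{I}$ with $X_i=\sum_lS_l(i)b_{q(i),l}$. In the notation of Proposition~\ref{prop:soundness},
\begin{equation}
\alpha_0^2=(1-\epsilon^2)\E_x\beta_x^2+\epsilon^2\E_y\beta_y^2.
\end{equation}
We may assume $\alpha_0>0$ and apply that proposition to $\sqrt{1-\epsilon^2}\,b_{q,l}/\alpha_0$. It shows that the indices with $q(i)\in\mathsf{X}$ contribute at most $\alpha_0(\sqrt{\kappa(w)}+4\epsilon)$ to the right hand side of \eqref{eq:alpha0}. Since $\norm[1]{X_i}\le\norm[2]{X_i}$, the other indices contribute at most $\epsilon^2(\E_y\beta_y^2)^{1/2}\le\epsilon\alpha_0$. Hence $\alpha_0\le\sqrt{\kappa(w)}+5\epsilon$, and \eqref{eq:split} and \eqref{eq:alpha1} complete the proof.
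\end{proof}

The output in Lemma~\ref{lem:yes} depends on a strategy that cannot be computed in advance. We replace it by a finite set of candidate targets.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal{A}$ be the affine space of Hermitian matrices $\frac1{nd}\sum_{i,j}\ketbra{i}{j}\otimes C_{ij}$ with $C_{ii}=I_d$. Let $\mathcal{C}\subseteq\mathcal{A}$ be the convex hull of the outputs of diagonal thermal operations on $\rho_0$. We claim that $\mathcal{C}$ contains every element of $\mathcal{A}$ with $\|C_{ij}\|\le n^{-2}$ for all $i\ne j$. Fix $i<j$ and a $d\times d$ unitary $W$. Take a one-dimensional bath, let $U_k=\pm I_d$ with independent uniform signs for $k\ne i$, and let $U_i=WU_j$. The average output has $C_{ij}=W$, $C_{ji}=W^*$ and no other off-diagonal blocks. Every contraction is the average of two unitaries, so averaging over the pairs $i<j$ proves the claim.

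Choose an integer $D\ge dn^2/\epsilon^2$. Let $\mathcal{L}$ be the set of states $\rho_0'\in\mathcal{A}$ such that $\Tr\Pi\rho_0'\ge1-\epsilon^2$ and the entries of all the matrices $DC_{ij}$ are Gaussian integers. This set is finite and computable. The list consists of the instances
\begin{equation}
\rho=(1-\epsilon^2)\rho_0+\epsilon^22^{-N}I,\qquad\rho'=(1-\epsilon^2)\rho_0'+\epsilon^22^{-N}I,\qquad\rho_0'\in\mathcal{L}.
\end{equation}

Suppose that $\mathsf{M}$ halts, and let $\rho_1\in\mathcal{C}$ be the output in Lemma~\ref{lem:yes}. Round $(1-\epsilon^2)\rho_1+\epsilon^2I_{nd}/(nd)$ to the grid within $\mathcal{A}$. This changes each off-diagonal block $C_{ij}$ by at most $d/D\le\epsilon^2n^{-2}$ in norm. By the claim, the result has the form $\rho_0'=(1-\epsilon^2)\rho_1+\epsilon^2\rho_2$ with $\rho_2\in\mathcal{C}$, so it lies in $\mathcal{C}\cap\mathcal{L}$. A convex combination of diagonal thermal operations is a unital thermal operation, and the one that takes $\rho_0$ to $\rho_0'$ takes $\rho$ to $\rho'$.

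Suppose that $\mathsf{M}$ does not halt. By Lemma~\ref{lem:no}, $(\Tr\Pi\Phi(\rho))^{1/2}\le\sqrt{\kappa(w)}+7\epsilon$, whereas $\Tr\Pi\rho'\ge1-2\epsilon^2$. Monotonicity under the measurement $(\Pi,I-\Pi)$ gives
\begin{equation}
\begin{aligned}
F(\Phi(\rho),\rho')&\le\big(\sqrt{\kappa(w)}+9\epsilon\big)^2,\\
\tfrac12\Tr|\Phi(\rho)-\rho'|&\ge1-2\epsilon^2-\big(\sqrt{\kappa(w)}+7\epsilon\big)^2.
\end{aligned}
\end{equation}
Since $\epsilon=\epsilon_0/100$, these imply \eqref{eq:far}.
\end{proof}

\section{Applications}\label{sec:applications}

In this section $\lambda\in(0,1)$ is fixed, and $\tau$ denotes the Gibbs state of $A_N$.

\subsection{The threshold}

\begin{theorem}\label{thm:threshold}
Fix $w\ge0$ and $s\in(0,1)$. Consider the problem of distinguishing instances for which $\Phi(\rho)=\rho'$ for some thermal operation from instances for which $F(\Phi(\rho),\rho')\le s$ for all $w$-assisted thermal operations.
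\begin{enumerate}
\item If $s<\kappa(w)$, then $(\rho,\tau)\succcurlyeq(\rho',\tau)$ holds for all instances of the first kind and for none of the second. For rational $\lambda$, the problem can be solved in time polynomial in the bit size of the two matrices.
\item If $s>\kappa(w)$, the problem is undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta$ be the minimum of $\Tr|T(\rho)-\rho'|$ over the equivariant, completely positive and trace-nonincreasing maps with $T(\tau)\le\tau$. As both states are normalized, $\delta=0$ iff $(\rho,\tau)\succcurlyeq(\rho',\tau)$, and this holds for instances of the first kind. For a minimizing $T$, Proposition~\ref{prop:realization} gives a limit $\Phi$ of $w$-assisted thermal operations with $\Phi(\rho)\ge\kappa(w)T(\rho)$. The Powers--St{\o}rmer inequality gives $\sqrt{F(T(\rho),\rho')}\ge1-\delta$. Thus instances of the second kind have $\delta\ge1-\sqrt{s/\kappa(w)}$, which is a positive constant in case (i).

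The number $\delta$ is the value of a semidefinite program. Equivariance means that certain entries of the Choi matrix vanish. Within this linear space, the admissible maps form a convex body with explicit inscribed and circumscribed balls of polynomial bit size. For rational $\lambda$, the ellipsoid method \cite{gls} therefore finds $\delta$ to any fixed accuracy in polynomial time.

For (ii), take a rational $\epsilon_0\in(0,s-\kappa(w))$ and run a supposed algorithm in parallel on all the instances of Theorem~\ref{thm:main}. If $\mathsf{M}$ halts, at least one run reports the first kind. Otherwise all runs report the second kind. This would decide the halting problem.
\end{proof}

The same constant governs transition probabilities. For states $\rho,\rho'$ on arbitrary systems $A,A'$, let
\begin{equation}
\begin{aligned}
p_{\mathrm{th}}(\rho,\rho')&=\max\{p:\Phi(\rho)\ge p\rho'\text{ for some }\Phi\in\overline{\TO}(A,A')\},\\
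p_{\mathrm{eq}}(\rho,\rho')&=\max\{p:(\rho,\tau_A)\succcurlyeq(p\rho',\tau_{A'})\}.
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:probability}
For all systems and states,
\begin{equation}\label{eq:probability}
\frac{64}{9\pi^2}\,p_{\mathrm{eq}}\le p_{\mathrm{th}}\le p_{\mathrm{eq}}.
\end{equation}
If $s>64/(9\pi^2)$, no computable real function $f$ satisfies $sf\le p_{\mathrm{th}}\le f$ on all instances.
\end{corollary}
\begin{proof}
The lower bound is Proposition~\ref{prop:realization} with $w_0=w=0$. The upper bound holds because thermal operations are equivariant and Gibbs-preserving. For the last statement, note that $\Phi(\rho)\ge p\rho'$ implies $F(\Phi(\rho),\rho')\ge p$. Choose $s'$ with $\kappa(0)<s'<\min\{s,1\}$. In Theorem~\ref{thm:threshold} with parameters $0$ and $s'$, we would have $f\ge1$ on instances of the first kind and $f\le s'/s<1$ on those of the second.
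\end{proof}

The factor in \eqref{eq:probability} does not grow with the number of copies, so it is invisible in the asymptotic preorder of \cite{bunthvrana}, which allows subexponential losses.

\subsection{Second laws}

A second law is a necessary condition for a transition by a thermal operation. Suppose that a family of such laws can be enumerated by an algorithm, and that a violation of any one of them can be verified in finite time. Then the instances that the family rules out form a recursively enumerable set. This covers any uniformly computable sequence of monotones and any computable hierarchy of semidefinite relaxations.

\begin{corollary}\label{cor:laws}
Let $\mathcal{N}$ be a recursively enumerable set of instances, none of which can be realized exactly by a thermal operation. For every rational $\epsilon_0\in(0,1)$ there is an instance outside $\mathcal{N}$ that satisfies \eqref{eq:far} for all $w\ge0$ and all $w$-assisted thermal operations. For rational $\lambda$, it can be chosen to be exactly realizable by a thermal process.
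\end{corollary}
\begin{proof}
Otherwise, $\mathsf{M}$ would fail to halt iff the whole list of Theorem~\ref{thm:main} lies in $\mathcal{N}$, and the complement of the halting problem would be recursively enumerable. For the last statement, first add to $\mathcal{N}$ all instances that no thermal process realizes. This is a decidable set by quantifier elimination over the reals.
\end{proof}

In contrast, if a thermal process $T$ takes $\rho$ to $\rho'$, then Proposition~\ref{prop:realization} gives a limit of $w$-assisted thermal operations of the form $\kappa(w)T+(1-\kappa(w))T'$, with $T'$ a channel. Its output has fidelity at least $\kappa(w)$ with $\rho'$, and trace distance at most $1-\kappa(w)$ from it. So additional computable laws may rule out further transitions, but they change neither of these worst-case values, for any $w$.

\subsection{Work costs and bath sizes}

Theorem~\ref{thm:threshold} can also be read at fixed accuracy. Define the cost of a transition at infidelity $\delta$ as the infimum of the $w$ for which a $w$-assisted thermal operation reaches fidelity at least $1-\delta$. For a battery, this is the work consumed in units of $k_BT$. Whenever $\kappa(w)<1-\delta$, no algorithm distinguishes transitions that are exactly realizable for free from those of cost at least $w$. As $\delta\to0$, the equation $\kappa(w)=1-\delta$ gives
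\begin{equation}
w=\ln\frac{1}{4\delta}+O(\delta).
\end{equation}
Since $\kappa(w)<1$ for every $w$, the cost of an exact transition cannot be computed within any additive constant.

\begin{corollary}
Let $\lambda$ be rational and $64/(9\pi^2)<s<1$. There is no computable function $D$ of the instance such that every transition exactly realizable by a thermal operation can be performed with fidelity greater than $s$ using a bath of dimension at most $D$.
\end{corollary}
\begin{proof}
The existence of Gibbs states and a unitary of bounded dimension that give fidelity greater than $s$ is a first order statement over the reals, so it is decidable. Such a function $D$ would therefore solve the problem in Theorem~\ref{thm:threshold} with $w=0$.
\end{proof}

Our results leave the following questions open:
\begin{itemize}
\item Is the problem in Theorem~\ref{thm:threshold} decidable at $s=\kappa(w)$?
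\item Our hard instances use many degenerate energy levels. What is the threshold for nondegenerate Hamiltonians, or for a bounded number of distinct energies?
\item Is the threshold unchanged when the unitary must also commute with a representation of a nonabelian compact group?
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{alexander} R.~Alexander. Gibbs-preserving covariant maps requiring large amounts of free energy. arXiv:2612.02405.
\bibitem{bks} A.~S. Bandeira, C.~Kennedy, A.~Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. \emph{Math. Program.} 160 (2016).
\bibitem{brs} J.~Bri\"et, O.~Regev, R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.} 13 (2017). arXiv:1412.4413.
\bibitem{bunthvrana} G.~Bunth, P.~Vrana. Equivariant relative submajorization. \emph{IEEE Trans. Inf. Theory} 69 (2023).
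\bibitem{cmps} E.~Culf, K.~Mastel, C.~Paddock, T.~Spirig. The quantum smooth label cover problem is undecidable. arXiv:2510.03477.
\bibitem{cwiklinski} P.~\'Cwikli\'nski, M.~Studzi\'nski, M.~Horodecki, J.~Oppenheim. Limitations on the evolution of quantum coherences: towards fully quantum second laws of thermodynamics. \emph{Phys. Rev. Lett.} 115, 210403 (2015).
\bibitem{ding} Y.~Ding, F.~Ding, X.~Hu. Exploring the gap between thermal operations and enhanced thermal operations. \emph{Phys. Rev. A} 103 (2021). arXiv:2101.05690.
\bibitem{dsv} I.~Dinur, D.~Steurer, T.~Vidick. A parallel repetition theorem for entangled projection games. \emph{Comput. Complexity} 24 (2015).
\bibitem{dykema} K.~Dykema, K.~Juschenko. Matrices of unitary moments. \emph{Math. Scand.} 109 (2011).
\bibitem{faist} P.~Faist, M.~Berta, F.~G.~S.~L. Brand\~ao. Thermodynamic implementations of quantum processes. \emph{Commun. Math. Phys.} 384 (2021).
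\bibitem{gour2022} G.~Gour. Role of quantum coherence in thermodynamics. \emph{PRX Quantum} 3 (2022). arXiv:2205.13612.
\bibitem{gour2018} G.~Gour, D.~Jennings, F.~Buscemi, R.~Duan, I.~Marvian. Quantum majorization and a complete set of entropic conditions for quantum thermodynamics. \emph{Nat. Commun.} 9, 5352 (2018).
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Commun. Math. Phys.} 233 (2003).
\bibitem{haagerupmusat} U.~Haagerup, M.~Musat. An asymptotic property of factorizable completely positive maps and the Connes embedding problem. \emph{Commun. Math. Phys.} 338 (2015).
\bibitem{haagerupthorbjornsen} U.~Haagerup, S.~Thorbj{\o}rnsen. Random matrices and K-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4 (1999).
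\bibitem{horodecki} M.~Horodecki, J.~Oppenheim. Fundamental limitations for quantum and nanoscale thermodynamics. \emph{Nat. Commun.} 4, 2059 (2013).
\bibitem{janzing} D.~Janzing, P.~Wocjan, R.~Zeier, R.~Geiss, T.~Beth. Thermodynamic cost of reliability and low temperatures: tightening Landauer's principle and the second law. \emph{Int. J. Theor. Phys.} 39 (2000).
\bibitem{mipre} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, H.~Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.
\bibitem{khot} S.~Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. \emph{Proc. FOCS} (2002).
\bibitem{ltw} D.~Leung, B.~Toner, J.~Watrous. Coherent state exchange in multi-prover quantum interactive proof systems. \emph{Chic. J. Theor. Comput. Sci.} (2013).
\bibitem{lie} S.~H. Lie, J.~Son, P.~Boes, N.~H.~Y. Ng, H.~Wilming. Thermal operations from informational equilibrium. Preprint (2025).
\bibitem{lostaglio} M.~Lostaglio, D.~Jennings, T.~Rudolph. Description of quantum coherence in thermodynamic processes requires constraints beyond free energy. \emph{Nat. Commun.} 6, 6383 (2015).
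\bibitem{mousavispirig} H.~Mousavi, T.~Spirig. A quantum unique games conjecture. \emph{Proc. ITCS} (2025).
\bibitem{nicaspeicher} A.~Nica, R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{renes} J.~M. Renes. Relative submajorization and its use in quantum resource theories. \emph{J. Math. Phys.} 57, 122202 (2016).
\bibitem{roy} P.~Roy. Characterization of additive quantum R\'enyi divergences. arXiv:2612.50025.
\bibitem{tallervidick} A.~Taller, T.~Vidick. Approximating the quantum value of an LCS game is RE-hard. arXiv:2507.22444.
\bibitem{tulinoverdu} A.~M. Tulino, S.~Verd\'u. Random matrix theory and wireless communications. \emph{Found. Trends Commun. Inf. Theory} 1 (2004).
\bibitem{yaskov} P.~Yaskov. Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron. Commun. Probab.} 21 (2016).
\bibitem{rates1} Optimal asymptotic conversion rates under thermal operations and additional symmetry constraints. arXiv:2612.30361.
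\bibitem{rates2} Asymptotic decoupling of thermodynamics and quantum theory in quantum thermodynamics. arXiv:2612.30030.
\end{thebibliography}

\end{document}
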